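\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Relative belief inferences as exact Bayes rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a continuous parameter, relative belief inferences are known to be limits
of Bayes rules. This paper determines when the limit can be removed. With
discrete data the limit is attained, and on a finite sample space one bounded
continuous loss produces the estimator and all the credible regions. For
independent sampling from a regular model with a $k$-dimensional parameter, one
continuous loss does this at every sample size if and only if the
log-likelihoods span, modulo constants, a space of dimension $k+1$. For a real
parameter and continuous data, this condition is necessary even for the
estimator alone.
\end{abstract}

\section{Introduction}

Let $\{f(\cdot\,|\,\theta):\theta\in\Theta\}$ be a model for data
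$x\in\mathcal{X}$, let $\Pi$ be a proper prior with density $\pi$, and suppose
that inferences are wanted about $\psi=\Psi(\theta)$, which takes values in
$S=\Psi(\Theta)$. Write $\Pi_\Psi$ for the prior of $\psi$, $m(x)$ for the prior
predictive density of the data and
$m(x\,|\,\psi)=\int f(x\,|\,\theta)\,\Pi(d\theta\,|\,\psi)$ for the integrated
likelihood. The relative belief ratio $RB(\psi\,|\,x)=m(x\,|\,\psi)/m(x)$ is the
factor by which the data change belief in $\psi$. Its maximizer $\psi_{RB}(x)$
is the relative belief estimate, which is the MLE when $\psi=\theta$. Its upper
level sets are the relative belief credible regions.

Evans and Jang (2024), building on Evans and Jang (2011) and Evans (2015),
connect these inferences with decision theory. For finite $S$ they give a loss
whose posterior risk is a constant minus $RB(\cdot\,|\,x)$, so that $\psi_{RB}$
is a Bayes rule. For a continuous parameter the conclusion is weaker. Their main
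result, Theorem 6, says that a unique and well separated maximizer
$\psi_{RB}(x)$ is the limit of the Bayes rules of a sequence of discretized
problems. Their Theorem 11 obtains the credible regions as iterated limits.
Neither result supplies a loss under which the inferences themselves are
optimal.

The question taken up here is whether the limits are needed. The answer depends
on the model, through the dimensions of two linear spaces.

The first space is spanned by the likelihood functions. Theorem 1 below gives
bounded continuous losses, for the undiscretized problem, whose Bayes rules
converge to $\psi_{RB}$. In addition, they eventually \emph{equal} $\psi_{RB}$
at each point of any prescribed countable set of data values. When the
likelihoods span a space of finite dimension, as they do on every finite sample
space, a single loss suffices. A single loss is also found for marginal
parameters in the usual exponential families, if it may depend on the nuisance
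parameters. In the other direction, there is a normal nonlinear regression model
in which no continuous loss has $\psi_{RB}$ as a Bayes rule.

The second space is spanned by the log-likelihood functions. It decides whether
one loss can serve at all sample sizes. Theorem 5, the main result, shows that
for a $k$-dimensional parameter this is possible exactly when that space has
dimension $k+1$ modulo constants. The loss is then given by an explicit
determinant. Regular exponential families satisfy the condition, but they are
not the only models that do.

Most earlier work on such questions concerns the posterior mode. Bassett and
Deride (2019) and Dimitriadis, Patton and Schmidt (2019) study it as a limit of
Bayes rules, and Brand (2018) studies limits under losses built from the model.
Heinrich (2014) and Heinrich-Mertsching and Fissler (2022) prove that no one loss
yields the mode throughout certain nonparametric classes of densities. Those
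results do not settle the matter for the much smaller class of likelihoods
produced by a given model.

Exact representations are known in special cases. In a regular exponential
family, the identity of Diaconis and Ylvisaker (1979) implies that the MLE
minimizes the expected Kullback--Leibler loss under a flat prior on the natural
parameter. Burger and Lucka (2014) and Pereyra (2019) represent the mode of a
log-concave posterior by a Bregman loss. All of these rest on integration by
parts, and the sufficiency half of Theorem 5 extends that idea to convex
hypersurfaces. The necessity half uses the envelope theorem, see Milgrom and
Segal (2002), in the spirit of the first-order conditions of Osband (1985). It
also uses a classical argument for reducing the codimension of a submanifold,
see Erbacher (1971). I know of no earlier characterization of the models in
which an exact loss exists.

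Section 2 fixes the terminology. Section 3 treats a fixed experiment and Section
4 treats repeated sampling. Section 5 draws the consequences for credible
regions and hypothesis assessment. Short proofs follow their statements and the
others are in the Appendix.

\section{Bayesian inference}

Only data with $0<m(x)<\infty$ are considered. The letter $C$ denotes a finite
constant whose value may change from line to line.

\subsection{Bayesian decision theory}

A \emph{loss} is a measurable function $L:S\times S\to[0,\infty)$ with
$L(\psi,a)=0$ if and only if $a=\psi$. It may be constructed from the model and
the prior, but not from the observed data. The posterior risk of the action $a$
is
\[
r(a\,|\,x)=\int_S L(\psi,a)\,RB(\psi\,|\,x)\,\Pi_\Psi(d\psi).
\]
A \emph{Bayes rule} minimizes $r(\cdot\,|\,x)$ at each $x$ under consideration.
For $0<\gamma<1$ the lowest posterior loss region is
$D_\gamma(x)=\{a:r(a\,|\,x)\le d_\gamma(x)\}$, where
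$d_\gamma(x)=\inf\{d:\Pi_\Psi(r(\psi\,|\,x)\le d\,|\,x)\ge\gamma\}$.

\subsection{Relative belief inferences}

The $\gamma$-relative belief region is
$C_\gamma(x)=\{\psi:RB(\psi\,|\,x)\ge c_\gamma(x)\}$, where
$c_\gamma(x)=\sup\{c:\Pi_\Psi(RB(\psi\,|\,x)\ge c\,|\,x)\ge\gamma\}$. The
strength of the evidence about a value $\psi_0$ is
$Str(\psi_0\,|\,x)=\Pi_\Psi(RB(\psi\,|\,x)\le RB(\psi_0\,|\,x)\,|\,x)$.

Like the estimate, these depend on how the ratio orders $S$. Call a loss
\emph{exact at} $x$ if $r(\cdot\,|\,x)$ is finite and, for all $a,b\in S$,
\[
r(a\,|\,x)\le r(b\,|\,x)\quad\Longleftrightarrow\quad
RB(a\,|\,x)\ge RB(b\,|\,x).
\]
The minimizers of the posterior risk are then precisely the relative belief
estimates.

A continuous real function $l$ is \emph{coercive} if every set $\{l\ge c\}$ is
compact. Data are called coercive if their log-likelihood is.

\section{Estimation: a fixed experiment}

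In the first two results $S$ is a separable metric space, and $\Pi_\Psi$ has no
atoms and gives positive probability to each nonempty open set. These conditions
hold when $\Pi_\Psi$ has a positive density on an open subset of a Euclidean
space.\smallskip

\noindent\textbf{Theorem 1}. Let $x_1,x_2,\ldots$ be a finite or infinite list of
data values such that each $RB(\cdot\,|\,x_i)$ is bounded and continuous. There
are bounded continuous losses $L_1,L_2,\ldots$, with posterior risks
$r_1,r_2,\ldots$, having the following properties.

(i) If $RB(\cdot\,|\,x)$ lies in the span of the functions
$RB(\cdot\,|\,x_i)$, $i\le j$, then there is a constant $b_j(x)$ such that
\[
r_j(a\,|\,x)=b_j(x)-RB(a\,|\,x)\quad\text{for all }a\in S.
\]
In particular $L_j$ is exact at $x_i$ for all $j\ge i$.

(ii) Let $x$ be any data value such that $RB(\cdot\,|\,x)$ is continuous at
$\psi_{RB}(x)$ and, for every neighborhood $U$ of $\psi_{RB}(x)$,
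\[
\sup_{\psi\notin U}RB(\psi\,|\,x)<RB(\psi_{RB}(x)\,|\,x).
\]
If $r_j(a_j\,|\,x)-\inf_a r_j(a\,|\,x)\to0$, then $a_j\to\psi_{RB}(x)$. When $S$
is locally compact, the infimum is attained for all large $j$.\smallskip

Part (ii) is the conclusion of Theorem 6 of Evans and Jang (2024). Continuity at
the maximizer supplies the convergence of local averages that their proof also
requires. The improvement is part (i). When $\mathcal{X}$ is countable and the
ratios are bounded and continuous, the list can be all of $\mathcal{X}$, and the
limit is then attained at every $x$. The price is that the losses involve the
model as well as the prior.

Define the \emph{linear rank} of the experiment to be the dimension of the span
of the functions $RB(\cdot\,|\,x)$, $x\in\mathcal{X}$.\smallskip

\noindent\textbf{Corollary 2}. Suppose that every $RB(\cdot\,|\,x)$ is bounded
and continuous. A bounded loss satisfying $r(a\,|\,x)=b(x)-RB(a\,|\,x)$ for all
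$a$ and $x$ exists if and only if the linear rank is finite, and it can then be
taken continuous. If $\mathcal{X}$ is finite and $\psi_{RB}(x)$ exists for each
$x$, then under this loss $\psi_{RB}$ is a Bayes rule and is admissible in the
model $\{m(\cdot\,|\,\psi):\psi\in S\}$.

\noindent Proof: If the rank is finite, apply Theorem 1(i) to a list that spans.
Conversely, suppose the identity holds and write $g=RB(\cdot\,|\,x)$.
Integrating over $a$ gives $b(x)=1+\int\bar L g\,d\Pi_\Psi$, where
$\bar L(\psi)=\int L(\psi,a)\,\Pi_\Psi(da)$. Hence
\[
g(a)=\int_S\{1+\bar L(\psi)-L(\psi,a)\}\,g(\psi)\,\Pi_\Psi(d\psi).
\]
The kernel is bounded, so it defines a compact operator on $L^2(\Pi_\Psi)$, and
the fixed points of a compact operator form a space of finite dimension.
Finally, on a finite sample space every rule has a risk function that is
continuous in $\psi$. A rule dominating $\psi_{RB}$ would therefore have
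strictly smaller prior risk, which is impossible. $\blacksquare$\smallskip

The corollary covers categorical responses, with or without latent variables,
and measurements recorded to finite accuracy over a finite range. The
admissibility is that of $\psi_{RB}$ itself, with no discretization of the
parameter.

Exponential families usually have infinite linear rank. They still admit an
exact loss for a marginal parameter, provided the loss is allowed to depend on
all of $\theta$. This wider notion of loss is used only in the next
result.\smallskip

\noindent\textbf{Theorem 3}. Let
$f(x\,|\,\theta)=h(x)\exp\{\langle t(x),\theta\rangle-K(\theta)\}$, where
$\Theta\subset R^p$ is open and convex and $\Theta+B\subset\Theta$ for some open
ball $B$, not necessarily centered at $0$. Suppose that $\pi$ is a positive
Lebesgue density and that $\Pi_\Psi$ has no atoms. Then there is a function
$L:\Theta\times S\to[0,\infty)$, vanishing exactly when $a=\Psi(\theta)$, whose
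posterior expectation at every coercive $x$ has the form
$b(x)-c(x)RB(a\,|\,x)$ with $c(x)>0$.

\noindent Proof: Put
\[
G(\theta,a)=\frac{1}{\pi(\theta)}\int_\Theta I_B(\theta-\theta')\,
e^{K(\theta)-K(\theta')}\,\Pi(d\theta'\,|\,a).
\]
By Tonelli's theorem and the substitution $\theta=\theta'+s$,
\[
\int_\Theta G(\theta,a)\pi(\theta)f(x\,|\,\theta)\,d\theta=c(x)\,m(x\,|\,a),
\qquad c(x)=\int_B e^{\langle t(x),s\rangle}\,ds .
\]
So $G(\cdot,a)$ has posterior expectation $c(x)RB(a\,|\,x)$. Let
$\bar G(\theta)\ge G(\theta,a)$ be obtained by replacing the integral over
$\theta'$ with the supremum of its integrand. This is finite, because the convex
function $K$ is bounded below on bounded sets. A coercive concave log-likelihood
is at most $C-\kappa\|\theta\|$ for some $\kappa>0$. Since $B$ is bounded, it
follows that
$\bar G(\theta)\pi(\theta)f(x\,|\,\theta)\le Ce^{-\kappa\|\theta\|}$, so $\bar G$
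has finite posterior expectation. Take
\[
L(\theta,a)=I(\Psi(\theta)\ne a)\{1+\bar G(\theta)-G(\theta,a)\}.
\]
The indicator equals $1$ almost surely and does not affect the expectation.
$\blacksquare$\smallskip

The condition on $\Theta$ holds for logistic and Poisson regression, for the
gamma family, and for the normal linear model with known or unknown variance.

The next result shows that in general the limit in Theorem 1(ii) cannot be
avoided, even by a loss designed for the experiment at hand.\smallskip

\noindent\textbf{Theorem 4}. Let $x\sim N_3(\mu(\theta),I)$, where
$\mu(\theta)=(\theta,\theta^2,\theta^3)$ and $\theta\in R$. Let $\psi=\theta$ and
let $\pi$ be positive and continuous. There is no continuous loss with finite
posterior risks such that $\theta_{RB}(x)$ minimizes the posterior risk at every
$x$ where $\theta_{RB}(x)$ is unique.

\section{Estimation: repeated sampling}

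It is natural to ask that a loss not change when more data are collected. In
this section $\psi=\theta$ and the data are an i.i.d. sample, of any size, from
$f(\cdot\,|\,\theta)>0$. The parameter space is a connected smooth manifold of
dimension $k\ge1$ without boundary, such as a connected open subset of $R^k$ or
a sphere. Derivatives and densities refer to local coordinates. The prior
density is positive and continuous, and each function
$l_x=\log f(x\,|\,\cdot)$ is smooth.

Let $\mathcal{V}$ be the span of the constants and the functions $l_x$. Call
$\dim\mathcal{V}-1$ the \emph{logarithmic rank} of the model. A smooth function
is \emph{peaked at} $a$ if it is coercive, has $a$ as its only maximizer and has
a negative definite Hessian there. The following condition says that each
parameter value is a regular MLE for some weighted sample.

\begin{quote}
(R) For each $a\in\Theta$ there are observations $y_1,\ldots,y_m$ and weights
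$w_i>0$ such that $l^a=\sum_i w_il_{y_i}$ is peaked at $a$, the gradients
$\nabla l_{y_i}(a)$ span $R^k$, and $|l_x|\le C(1+|l^a|)$ on $\Theta$ for each
$x$, with $C$ depending on $x$ and $a$.
\end{quote}

\noindent One part of the theorem also needs the observations to be continuous.

\begin{quote}
(S) The sample space of one observation is a connected open subset of $R^d$, the
function $l_x(\theta)$ is smooth in $(x,\theta)$, and
$|l_x|+\|\nabla_xl_x\|\le C(1+|l^a|)$ with $C$ locally bounded in $x$.
\end{quote}

\noindent\textbf{Theorem 5}. Under (R) the following are equivalent.

(a) Some continuous loss is exact at every coercive sample of every size.

(b) The logarithmic rank is $k+1$.

\noindent If $k=1$ and (S) holds, these are also equivalent to the following.

(c) There is a continuous loss such that, at every coercive sample of every
size, the posterior risk is finite and is minimized by each relative belief
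estimate.

\noindent When (b) holds, let $1,\eta_1,\ldots,\eta_{k+1}$ be a basis of
$\mathcal{V}$ and put $\eta=(\eta_1,\ldots,\eta_{k+1})$. Then
\begin{equation}
L(\theta,a)=\frac{\left|\det\left[\,\eta(\theta)-\eta(a),\ \partial_1\eta(\theta),
\ \ldots,\ \partial_k\eta(\theta)\,\right]\right|}{\pi(\theta)}\label{loss}
\end{equation}
is a continuous loss, and at every coercive sample
\begin{equation}
r(a\,|\,x)=b(x)-c(x)\log RB(a\,|\,x)\quad\text{with }c(x)>0.\label{logrisk}
\end{equation}

The numerator and denominator of (\ref{loss}) acquire the same Jacobian under a
change of coordinates, so the loss is invariant under reparameterization. A
change of basis multiplies it by a constant. Division by the prior plays the
same role as in the loss that Evans and Jang use for finite $S$. The proof of
(\ref{logrisk}) uses only that the log-likelihood is a coercive member of
$\mathcal{V}$. The formula therefore persists under censoring or optional
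stopping whenever the log-likelihood remains in $\mathcal{V}$.

No differentiability of the loss is assumed in (a) or (c). When $\Theta$ is
compact, (\ref{loss}) is bounded. Otherwise its prior risk can be infinite, and
the theorem makes no claim about admissibility.\smallskip

\noindent\textbf{Example 1.} \textit{Exponential families and spheres}

Take a minimal regular exponential family with natural statistic $t$ and
cumulant function $K$. The mean $\nabla K(a)$ is interior to the convex hull of
the values of $t$. It is therefore a weighted average, with positive weights, of
finitely many values that span $R^k$ affinely. This gives (R), with
$l^a=\langle\nabla K(a),\theta\rangle-K(\theta)$ up to a constant. Here
$\eta(\theta)=(\theta,-K(\theta))$, and (\ref{loss}) is the Kullback--Leibler
loss of Robert (1996) divided by $\pi(\theta)$. This recovers the known case
described in the Introduction.

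For the von Mises--Fisher model on the unit sphere with known concentration,
$\eta(\theta)=\theta$ and
$L(\theta,a)=(1-\langle\theta,a\rangle)/\pi(\theta)$. This is not a full
exponential family. $\blacksquare$\smallskip

\noindent\textbf{Example 2.} \textit{Location}

Let $f(x\,|\,\theta)=f(x-\theta)$ on the line and assume (R) and (S). Condition
(b) says that the translates of $(\log f)'$ span a space of dimension two. So
$(\log f)'$ solves a homogeneous second-order linear equation with constant
coefficients. For a complex pair of roots, a nonzero double root, or two real
roots of the same sign, $\log f$ is bounded on a half-line and $f$ is not
integrable. The remaining cases are the normal densities and
\[
f(z)\propto\exp(\alpha\kappa z-\beta e^{\kappa z})\quad(\kappa\ne0),\qquad
f(z)\propto\exp(-\alpha e^{\kappa z}-\beta e^{-\kappa'z})\quad(\kappa,\kappa'>0),
\]
with $\alpha,\beta>0$. These are the only such location models in which the MLE
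is a Bayes rule under one continuous loss at all sample sizes.

The last family is not a one-parameter exponential family. For
$f(z)\propto\exp(-\alpha\cosh z)$, formula (\ref{loss}) is a multiple of
$(\cosh(\theta-a)-1)/\pi(\theta)$. The logistic and Student families satisfy (R)
and (S), with $y_{1},y_{2}=a\pm\epsilon$ for small $\epsilon$. They are not on the
list, so no such loss exists for them. $\blacksquare$\smallskip

\noindent\textbf{Example 3.} \textit{Regression with a random design}

Let $y\,|\,z\sim N(\langle z,\theta\rangle,1)$, where $z$ has a known positive
density on $R^k$. Under the loss $\|\theta-a\|^2/\pi(\theta)$ the least squares
estimate minimizes the posterior risk whenever the design has full rank, so the
property in (c) holds. The logarithmic rank is $k+k(k+1)/2$, which exceeds $k+1$
when $k\ge2$. Thus (c) does not imply (b) in higher dimensions. There the
estimator is a Bayes rule, but no continuous loss is exact at all sample sizes.
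$\blacksquare$

\section{Credible regions and hypothesis assessment}

Wherever an exact loss was constructed above, the iterated limit in Theorem 11
of Evans and Jang (2024) can be removed too. No continuity assumption on the
posterior distribution of the ratio is needed.\smallskip

\noindent\textbf{Corollary 6}. For the losses and data values in Theorem 1(i),
Corollary 2, Theorem 3 and (\ref{logrisk}), $D_\gamma(x)=C_\gamma(x)$ for every
$\gamma\in(0,1)$, and
\[
Str(\psi_0\,|\,x)=\Pi_\Psi(r(\psi\,|\,x)\ge r(\psi_0\,|\,x)\,|\,x).
\]
Conversely, assume the setting of Section 4 and (R). If a continuous loss has
finite posterior risk and satisfies $D_\gamma(x)=C_\gamma(x)$ for all $\gamma$
and all coercive samples, then the logarithmic rank is $k+1$.

\noindent Proof: In each of the listed cases $r(\cdot\,|\,x)$ is a continuous,
strictly decreasing function of $RB(\cdot\,|\,x)$. This function carries
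$c_\gamma(x)$ to $d_\gamma(x)$, which gives the first assertions.

For the converse, let $RB(a\,|\,x)>c>RB(b\,|\,x)$ and put
$\gamma=\Pi(RB(\theta\,|\,x)\ge c\,|\,x)$. The sets where the ratio is below $c$,
and where it is strictly between $c$ and $RB(a\,|\,x)$, are open and nonempty,
because $\Theta$ is connected. Both have positive posterior probability. Hence
$0<\gamma<1$ and $c\le c_\gamma(x)\le RB(a\,|\,x)$. So $C_\gamma(x)$ contains $a$
but not $b$, and therefore $r(a\,|\,x)<r(b\,|\,x)$. This implication, together
with finiteness of the risk, is all that the proof of (a)$\Rightarrow$(b) uses.
$\blacksquare$

\section{Conclusions}

For a continuous parameter, relative belief inferences are often Bayes
inferences outright. This is so on finite sample spaces and in the usual
exponential families. Under (R), one continuous loss yields them at all sample
sizes precisely when the logarithmic rank is $k+1$. In other models a limit can
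be unavoidable. Two problems are not solved here. One is to characterize
property (c) for $k\ge2$, or for discrete observations. The other is to describe
all fixed experiments of infinite linear rank that have an exact loss.

\section*{Appendix}

\noindent\textbf{Proof of Theorem 1}: A separable metric space embeds in the
Hilbert cube, so its topology is given by a totally bounded metric $d_0$. Fix
$j$, and let $V$ be the span of $RB(\cdot\,|\,x_i)$, $i\le j$. Let
$\phi_1,\ldots,\phi_J\in V$ be a basis orthonormal in $L^2(\Pi_\Psi)$, and put
$M=\sum_i\|\phi_i\|_\infty$. The metric
\[
e(\psi,a)=d_0(\psi,a)+\sum_i|\phi_i(\psi)-\phi_i(a)|
\]
is totally bounded and gives the same topology. For $\tau>0$ put
\[
e_\tau=\min(1,e/\tau),\qquad k_\tau=1-e_\tau,\qquad
\beta(\tau)=\sup_a\Pi_\Psi(e(\cdot,a)<\tau).
\]
Then $e_\tau$ is a metric. Also
$\beta(\tau)^2\le(\Pi_\Psi\times\Pi_\Psi)(e<2\tau)\to0$ as $\tau\to0$, since
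there are no atoms. For a kernel $G(\psi,a)$ write
$Gg(a)=\int G(\psi,a)g(\psi)\,\Pi_\Psi(d\psi)$.

Let $\lambda=1/(j(1+M))$. The function $z=k_\lambda1$ is bounded away from $0$,
because $e$ is totally bounded and open sets have positive probability. Define
\[
T(\psi,a)=\frac{k_\lambda(\psi,a)}{z(a)},\qquad
G_0(\psi,a)=T(\psi,a)+\sum_i\phi_i(\psi)\{\phi_i(a)-T\phi_i(a)\}.
\]
Then $G_0g=g$ for $g\in V$, and $\|\phi_i-T\phi_i\|_\infty\le\lambda$. The kernel
$G_0$ is bounded, continuous and $e$-Lipschitz in $a$, uniformly in $\psi$. So
there is $A\ge1$ with
\begin{equation}
|G_0(\psi,a)-G_0(\psi,b)|\le A\min(1,e(a,b)).\label{lip}
\end{equation}

A second kernel is used to put the minimum of the loss on the diagonal. Choose
$\tau\le1$ with $4A\beta(\tau)(1+M^2)\le1/j$ and set
\[
G_1(\psi,a)=k_\tau(\psi,a)-\sum_i\phi_i(\psi)\,(k_\tau\phi_i)(a).
\]
Then $G_1g=0$ for $g\in V$. The difference $k_\tau(\cdot,a)-k_\tau(\cdot,b)$ is at
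most $e_\tau(a,b)$ in absolute value and vanishes outside two balls of radius
$\tau$. Hence
\[
|(k_\tau\phi_i)(a)-(k_\tau\phi_i)(b)|\le2\beta(\tau)\|\phi_i\|_\infty\,e_\tau(a,b),
\]
and consequently
\begin{equation}
G_1(\psi,\psi)-G_1(\psi,a)\ge(1-2\beta(\tau)M^2)\,e_\tau(\psi,a)
\ge\tfrac12e_\tau(\psi,a).\label{cusp}
\end{equation}
Put $G=G_0+4AG_1$ and $L_j(\psi,a)=G(\psi,\psi)-G(\psi,a)$. By (\ref{lip}) and
(\ref{cusp}), $L_j\ge Ae_\tau$. So $L_j$ is a bounded continuous loss. With
$g=RB(\cdot\,|\,x)$, its posterior risk is a constant minus $Gg(a)$. Since $Gg=g$
on $V$, part (i) follows.

In (ii), $g$ is a bounded probability density with respect to $\Pi_\Psi$. Thus
$|\int\phi_ig\,d\Pi_\Psi|\le\|\phi_i\|_\infty$ and $\|g\|_\infty\ge1$, which give
\[
\|Gg-Tg\|_\infty\le\lambda M+4A\beta(\tau)(\|g\|_\infty+M^2)\le2\|g\|_\infty/j .
\]
Now $Tg(a)$ is an average of $g$ over points within $d_0$-distance $1/j$ of $a$.
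Write $p=\psi_{RB}(x)$. By continuity at $p$, $Gg(p)\to g(p)$ as $j\to\infty$. For
each $\epsilon>0$,
\[
\limsup_{j\to\infty}\ \sup_{d_0(a,p)\ge2\epsilon}Gg(a)
\le\sup_{d_0(\psi,p)\ge\epsilon}g(\psi)<g(p).
\]
This proves that $a_j\to p$. If $p$ has a compact neighborhood, it also shows that
the continuous function $Gg$ attains its supremum there for large $j$.\medskip

The proofs of Theorem 4 and of (c)$\Rightarrow$(b) use a first-order condition
that is valid without differentiating the loss.\smallskip

\noindent\textbf{Lemma 7}. Let $k=1$, let $\pi$ be positive and continuous, and
let $L$ be a continuous loss. Let $I$ be an open coordinate interval and
$\omega>0$ a function with $\int L(\theta,b)\omega(\theta)\,\Pi(d\theta)<\infty$
for each $b\in I$. There is an open interval $I'\subset I$ on which this integral
is bounded. Define
\[
\Lambda(\chi)=\int_{I'}\int_\Theta L(\theta,a)\,\partial_a\chi(\theta,a)\,
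\Pi(d\theta)\,da .
\]

(i) Suppose that $g(\theta,a)$ is smooth, that $|g|+|\partial_ag|\le C\omega(\theta)$,
and that for each $a\in I'$ the function
$R(b,a)=\int L(\theta,b)g(\theta,a)\,\Pi(d\theta)$ is minimized over $b$ at $b=a$.
Then $\Lambda(\phi(a)g)=0$ for every $\phi\in C_c^\infty(I')$.

(ii) Let $J\subset I'$ be any open interval and put
$O_J=\{(\theta,a)\in J\times J:\theta<a\}$. Then $\Lambda$ does not vanish
identically on $C_c^\infty(O_J)$.

\noindent Proof: The integral of $L(\cdot,b)\omega$ is finite, and it is lower
semicontinuous in $b$ by Fatou's lemma. Baire's theorem therefore provides $I'$.

In (i), the functions $R(b,\cdot)$, $b\in I'$, are differentiable with a common
Lipschitz constant. So $H(a)=R(a,a)=\min_{b\in I'}R(b,a)$ is Lipschitz. The
function $R(a,\cdot)-H$ is nonnegative and vanishes at $a$. Hence
$H'(a)=\partial_2R(a,a)$ wherever $H'(a)$ exists, and
$\Lambda(\phi g)=\int(\phi H)'\,da=0$.

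If (ii) failed, the continuous function $L(\theta,a)\pi(\theta)$ would have zero
distributional derivative in $a$ on $O_J$. Then $L(\theta,\cdot)$ would be
constant on $J\cap(\theta,\infty)$ for each $\theta\in J$. By continuity this
constant would be $L(\theta,\theta)=0$, whereas a loss is positive off the
diagonal. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem 4}: Suppose that such a loss exists. Let
$I=(0,1)$ and $v(a)=(3a^2,-3a,1)$, so that
$\langle v(a),\mu(\theta)-\mu(a)\rangle=(\theta-a)^3$. The likelihood of the data
$x(a,u)=\mu(a)+uv(a)$ is proportional to
\[
g_u(\theta,a)=\exp\{-\rho^2/2+u(\theta-a)^3\},\qquad
\rho=\|\mu(\theta)-\mu(a)\|.
\]
For $a\in I$ we have $|\theta-a|^3\le\min(\rho^3,\sqrt{19}\,\rho)\le19^{1/4}\rho^2$.
So $a$ is the unique maximizer when $|u|\le1/5$.

Choose a cube whose interior contains the closure of this set of data values,
and let $\omega$ be the sum of the likelihoods of its eight vertices. Then
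$\omega$ satisfies the hypothesis of Lemma 7. Moreover,
\[
|g_u|+|\partial_ag_u|\le C(1+|u|)\,\omega
\]
for all $a\in I$ and all complex $u$ with $|\mathrm{Re}\,u|\le1/5$. By Lemma 7(i),
$\Lambda(\phi g_u)=0$ for real $u$ in this strip. The left side is holomorphic in
$u$ inside the strip, so $\Lambda(\phi g_{i\xi})=0$ for all real $\xi$.

Let $\chi\in C_c^\infty(O_{I'})$. Then $\chi/g_0=\Phi(a,(\theta-a)^3)$ for some
$\Phi\in C_c^\infty(I'\times(-\infty,0))$. Fourier inversion in the second
variable gives
\[
\chi(\theta,a)=\int\phi_\xi(a)\,g_{i\xi}(\theta,a)\,d\xi ,
\]
where $\phi_\xi\in C_c^\infty(I')$ and both $\phi_\xi$ and $\phi_\xi'$ decrease
rapidly in $\xi$. By Fubini's theorem $\Lambda(\chi)=0$, contradicting Lemma
7(ii).\medskip

\noindent\textbf{Proof of Theorem 5}: Subtract a constant from $l^a$ so that
$l^a(a)=0$, and put
$\mathcal{V}_a=\{h\in\mathcal{V}:h(a)=0,\ \nabla h(a)=0\}$. Each
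$h\in\mathcal{V}_a$ satisfies
\begin{equation}
|h|\le C|l^a|\quad\text{on }\Theta.\label{dom}
\end{equation}
Near $a$ this follows from Taylor's theorem. Away from $a$ it follows from (R),
since $|l^a|$ is bounded away from $0$ there.

As the gradients in (R) span $R^k$, for each $x$ there is
$h_x\in\mathcal{V}_a$ of the form $l_x+c_0+\sum_ic_il_{y_i}$. Call
$h\in\mathcal{V}_a$ \emph{elementary} if it is one of the $h_x$ or has the form
$c_0+\sum_ic_il_{y_i}$. The elementary functions span $\mathcal{V}_a$. A
\emph{weighted log-likelihood} is a constant plus a finite combination of the
$l_x$ with positive coefficients. If $h$ is elementary and $\epsilon>0$ is small,
then $l^a+\epsilon h$ is a weighted log-likelihood. By (\ref{dom}) it lies between
$2l^a$ and $l^a/2$, and it is peaked at $a$.

The necessity arguments pass through the following property.

\begin{quote}
(J$_a$) For each $h\in\mathcal{V}_a$ there is a number $\kappa$ such that all
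derivatives of $h-\kappa l^a$ of order at most three vanish at $a$.
\end{quote}

\noindent By linearity it is enough to check this for elementary $h$.\smallskip

\noindent\textit{Step 1: if} (J$_a$) \textit{holds for all $a$, then} (b)
\textit{holds.} Let $j_bh$ be the vector of first and second derivatives of $h$
at $b$. By (R) and (J$_b$), the space $j_b\mathcal{V}$ has dimension $k+1$. Also,
if $j_bh=0$ then the third derivatives of $h$ vanish at $b$.

Fix $h\in\mathcal{V}$ and $a\in\Theta$ with $j_ah=0$. Choose
$h_1,\ldots,h_{k+1}\in\mathcal{V}$ with the $j_ah_i$ independent. For $b$ near $a$
the $j_bh_i$ form a basis of $j_b\mathcal{V}$, so
\[
j_bh=\sum_i\alpha_i(b)\,j_bh_i
\]
with smooth coefficients that vanish at $a$. For each such $b$, the function
$h-\sum_i\alpha_i(b)h_i$ has vanishing second and third derivatives at $b$.
Differentiating the display in $b$ therefore leaves
$\sum_i\partial\alpha_i(b)\,j_bh_i=0$. So the $\alpha_i$ are constant, hence zero,
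near $a$. Thus $\{b:j_bh=0\}$ is open as well as closed, and $h$ is constant. The
kernel of $j_a$ consists of the constants, and $\dim\mathcal{V}=k+2$.\smallskip

\noindent\textit{Step 2:} (a) \textit{implies} (J$_a$). Let $h$ be elementary and
let $l$ be either $l^a$ or $l^a+\epsilon h$, with $\epsilon$ as above. We first
show that
\begin{equation}
l(b)>l(b')\quad\Longrightarrow\quad L(a,b)\le L(a,b').\label{order}
\end{equation}
Multiply the weights in $l$ by $n$ and round them down. This gives a sample whose
log-likelihood $l_n$, after subtracting a constant, satisfies
\[
(n+C)l-C\le l_n\le(n-C)l+C
\]
with $C$ independent of $n$. The sample is coercive when $n>C$. Finiteness of the
posterior risk at one such $n$ shows that
$\int L(\theta,b)e^{n_1l(\theta)}\,\Pi(d\theta)<\infty$ for some $n_1$.

Let $U$ be a neighborhood of $a$ and choose $\beta>0$ with $l\le-\beta$ off $U$.
Then
\[
\int_{U^c}(1+L(\theta,b))e^{l_n}\,d\Pi=O(e^{-n\beta}),\qquad
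\int e^{l_n}\,d\Pi\ge e^{-C-(n+C)\beta/2}\,\Pi(l>-\beta/2).
\]
As $L$ is continuous, the posterior risk of $b$ converges to $L(a,b)$. If
$l(b)>l(b')$, then $l_n(b)>l_n(b')$ for large $n$, and exactness gives
(\ref{order}).

For $c>0$ consider the open neighborhood $E_c=\{b:L(a,b)<c\}$ of $a$. If
$b_0\ne a$ and $c<L(a,b_0)$, then $E_c\subset\{l\ge l(b_0)\}$ by (\ref{order}).
Hence $E_c$ shrinks to $\{a\}$ as $c\to0$. Put $s=-\inf_{E_c}l>0$. Again by
(\ref{order}),
\[
\{l>-s\}\subset E_c\subset\{l\ge-s\}.
\]
For small $c$ the function $l$ has no critical point on the level $-s$. Since
$E_c$ is open, $E_c=\{l>-s\}$, and its boundary is $\{l=-s\}$. This is true for
both choices of $l$. Therefore $h$ is constant on each of a sequence of level
sets $\Sigma_n=\{l^a=-s_n\}$ with $s_n\downarrow0$.

Take coordinates centered at $a$ and write $l^a(u)=-H(u)+O(\|u\|^3)$, where $H$ is
a positive definite quadratic form. If $H(u)=1$, then for large $n$ the ray
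through $u$ contains a point $u_n\in\Sigma_n$ with $u_n/\sqrt{s_n}\to u$. Suppose
that a function $q$ is constant on each $\Sigma_n$ and that
$q(u)=Q(u)+O(\|u\|^{p+1})$, with $Q$ a form of degree $p$. Then
$Q(u)=\lim q(u_n)/s_n^{p/2}$ is the same for all $u$ with $H(u)=1$. Taking $q=h$
and $p=2$ gives $Q=-\kappa H$ for some $\kappa$. Taking $q=h-\kappa l^a$ and $p=3$
gives a cubic form with $Q(u)=Q(-u)$, so $Q=0$. This is (J$_a$).\smallskip

\noindent\textit{Step 3: for $k=1$,} (S) \textit{and} (c) \textit{imply} (J$_a$).
Suppose that the property fails at $a_0$, and write $l_0=l^{a_0}$. Then there are
weighted log-likelihoods $l_1,l_2\in\mathcal{V}_{a_0}$, peaked at $a_0$ and each
between two positive multiples of $l_0$, such that
\[
(l_2-\kappa_0l_1)'''(a_0)\ne0,\qquad\kappa_0=l_2''(a_0)/l_1''(a_0).
\]
By (R) the score $l_x'(a_0)$ is not constant in $x$. As the sample space is
connected, the score has a nonzero derivative at some $x_0$ in some direction
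$v$. After adding a small positive multiple of $h_{x_0}$ to $l_1$ and $l_2$, we may
assume that both give $x_0$ positive weight. Choose a relatively compact
coordinate interval $U\ni a_0$ such that, on its closure, $l_1''<0$, $l_2''<0$ and
$(l_2-\kappa_0l_1)'''\ne0$.

We now pass from weighted samples to actual ones. In $l_i$, replace the weights
by nearby weights $w$ and replace $x_0$ by $x_0+sv$. By the implicit function
theorem there is a smooth function $s=s_i(w,a)$, equal to $0$ at the original
weights and $a=a_0$, that makes $a$ a critical point of the perturbed function. By
(S), the perturbation is arbitrarily small in $C^3(\bar U)$, and is bounded on
$\Theta$ by an arbitrarily small multiple of $1+|l_i|$, when $(w,a)$ is close enough
to its original value. The perturbed function is then coercive and strictly
concave on $U$, and $a$ is its only maximizer.

Fix rational weights of this kind for $i=1,2$ and multiply by a common
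denominator. For $a$ in a short interval $I\subset U$ around $a_0$ this produces two
samples, depending smoothly on $a$, with log-likelihoods peaked at $a$. Denote the
log-likelihoods by $\lambda_i(\theta,a)$, normalized so that $\lambda_i(a,a)=0$.
There are $c,\beta>0$ such that, for $a\in I$,
\begin{gather}
c|l_0|-C\le|\lambda_i|\le C(1+|l_0|),\qquad
|\partial_a\lambda_i|\le C(1+|l_0|),\label{bounds}\\
\partial_\theta^2\lambda_1<0\ \text{ on }U,\qquad
\lambda_1\le-\beta\ \text{ off }U.\label{conc}
\end{gather}
Let $\kappa(a)=\partial_\theta^2\lambda_2(a,a)/\partial_\theta^2\lambda_1(a,a)$ and
$q=\pm(\lambda_2-\kappa(a)\lambda_1)$. The function $q(\cdot,a)$ and its first two
derivatives vanish at $a$, and its third derivative has constant sign on
$U\times I$. Choose the sign so that, for $\theta\in U$,
\begin{equation}
q(\theta,a)>0\ \text{ if }\theta<a,\qquad q(\theta,a)\le0\ \text{ if }\theta\ge a.
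\label{sign}
\end{equation}

Put $z_i=e^{\lambda_i}\in(0,1]$ and $\omega=z_1(\cdot,a_0)$. Since $\omega$ is the
likelihood of a coercive sample, Lemma 7 applies and gives $I'$ and $\Lambda$. By
(\ref{bounds}) there is an integer $N\ge1$ with $z_1^N(1+|l_0|)\le C\omega$ for all
$a\in I$.

For integers $n_1,n_2\ge0$, the function $z_1^{N+n_1}z_2^{n_2}$ is proportional to
the likelihood obtained by pooling copies of the two samples. The pooled sample
is coercive and its MLE is $a$. So (c) and Lemma 7(i) give
\begin{equation}
\Lambda\bigl(\phi(a)\,z_1^N\,\Phi(a,z_1,z_2)\bigr)=0\label{alg}
\end{equation}
for every $\phi\in C_c^\infty(I')$ and every polynomial $\Phi$. By (\ref{bounds}),
the $a$-derivative of the argument of $\Lambda$ is bounded by
$C\|\Phi\|_{C^1}\,\omega$. Polynomials are dense in the $C^1$ functions on a compact
box. Hence (\ref{alg}) holds for every smooth $\Phi$ on $I'\times[0,1]^2$.

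Choose an interval $J\subset I'$ so short that $\lambda_1>-\beta$ on $J\times J$, and
let $\chi\in C_c^\infty(O_J)$. By (\ref{conc}), the map $(\theta,a)\mapsto(a,z_1)$ is
a diffeomorphism on $\{\theta\in U,\ a\in I,\ \theta<a\}$. On this set
$\chi=\tilde\chi(a,z_1)$, where $\tilde\chi$ is smooth with compact support in
$J\times(e^{-\beta},1)$. By (\ref{sign}), $q\ge q_0>0$ on the support of $\chi$. Let
$\zeta$ be smooth, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[q_0,\infty)$.
Then (\ref{conc}) and (\ref{sign}) show that
\[
\chi=\tilde\chi(a,z_1)\,\zeta\bigl(\pm(\log z_2-\kappa(a)\log z_1)\bigr)
\quad\text{on all of }\Theta\times I'.
\]
The right side, divided by $z_1^N$, is a smooth function of $(a,z_1,z_2)$ on
$I'\times[0,1]^2$. Indeed it vanishes for $z_1\le e^{-\beta}$, and the factor
$\zeta$ is constant for small $z_2$ on the support of $\tilde\chi$. So (\ref{alg}),
with $\phi=1$ on the projection of that support, gives $\Lambda(\chi)=0$. This
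contradicts Lemma 7(ii).\smallskip

\noindent\textit{Step 4:} (b) \textit{implies} (\ref{logrisk}). Each $l^a$ equals
$\langle t_a,\eta\rangle$ plus a constant, with $t_a\ne0$. By (R) the map $\eta$ is
injective, since $l^a$ has the unique maximizer $a$. It is an immersion, since the
gradients span $R^k$. It is proper, since $l^a$ is coercive.

Let $\Omega$ be the closed convex hull of $\eta(\Theta)$. It has interior points
because $1,\eta_1,\ldots,\eta_{k+1}$ are independent. Each $\eta(a)$ maximizes
$\langle t_a,\cdot\rangle$ on $\Omega$ and so lies in $\partial\Omega$. The boundary
of a proper closed convex subset of $R^{k+1}$ with nonempty interior is a
topological $k$-manifold, and it is connected unless the set is a slab between two
parallel hyperplanes; see Busemann (1958, Chapter 1). A slab is impossible here,
as the connected set $\eta(\Theta)$ would then lie in a hyperplane. The set
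$\eta(\Theta)$ is closed by properness, and it is open in $\partial\Omega$ by
invariance of domain. Hence $\eta(\Theta)=\partial\Omega$.

So $\partial\Omega$ is a smooth hypersurface, with outer unit normal
$\nu=t_\theta/\|t_\theta\|$ at $\eta(\theta)$. With $\sigma$ denoting surface measure
and $y=\eta(\theta)$, formula (\ref{loss}) reads
\[
L(\theta,a)\,\Pi(d\theta)=\langle\nu,y-\eta(a)\rangle\,\sigma(dy).
\]
The inner product is positive for $a\ne\theta$, because $\theta$ is the only
maximizer of $l^\theta$. Thus $L$ is a continuous loss.

Let a coercive sample have log-likelihood $\langle t,\eta\rangle$ plus a constant.
If $t=0$, then $\Theta$ and $\Omega$ are compact. Otherwise the maximizers of
$\langle t,\cdot\rangle$ on $\Omega$ lie in $\partial\Omega=\eta(\Theta)$, and so form a
nonempty compact set. In either case convexity gives
$\langle t,y\rangle\le C-\kappa\|y\|$ on $\Omega$ for some $\kappa>0$. The area of the
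part of $\partial\Omega$ in a ball of radius $R$ is at most that of the sphere of
radius $R$, by the monotonicity of surface area for convex bodies. All the
integrals below therefore converge. The divergence theorem, applied with smooth
cutoffs that expand to the whole space, gives
\[
\int_{\partial\Omega}\nu\,e^{\langle t,y\rangle}\,\sigma(dy)
=t\int_\Omega e^{\langle t,y\rangle}\,dy .
\]
With $Z=\int e^{\langle t,\eta\rangle}\,d\Pi$, it follows that
\[
r(a\,|\,x)=\frac1Z\int_{\partial\Omega}\langle\nu,y\rangle e^{\langle t,y\rangle}\,
\sigma(dy)-\frac{\langle t,\eta(a)\rangle}{Z}\int_\Omega e^{\langle t,y\rangle}\,dy .
\]
Since $\log RB(a\,|\,x)=\langle t,\eta(a)\rangle-\log Z$, this is (\ref{logrisk}).

Step 4 shows that (b) implies (a), and (a) clearly implies (c). Steps 1 and 2
show that (a) implies (b). Steps 1 and 3 show that (c) implies (b) when $k=1$ and
(S) holds.

\section*{References}

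\noindent Bassett, R. and Deride, J. (2019). Maximum a posteriori estimators as a
limit of Bayes estimators. \textit{Math. Program.} 174, 129--144.\smallskip

\noindent Brand, M. (2018). Risk-averse estimation, an axiomatic approach to
inference, and Wallace--Freeman without MML. arXiv:1806.10736.\smallskip

\noindent Burger, M. and Lucka, F. (2014). Maximum a posteriori estimates in linear
inverse problems with log-concave priors are proper Bayes estimators.
\textit{Inverse Problems} 30, 114004.\smallskip

\noindent Busemann, H. (1958). \textit{Convex Surfaces}. Interscience.\smallskip

\noindent Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential
families. \textit{Ann. Statist.} 7, 269--281.\smallskip

\noindent Dimitriadis, T., Patton, A. J. and Schmidt, P. W. (2019). Testing forecast
rationality for measures of central tendency. arXiv:1910.12545.\smallskip

\noindent Erbacher, J. (1971). Reduction of the codimension of an isometric
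immersion. \textit{J. Differential Geom.} 5, 333--340.\smallskip

\noindent Evans, M. (2015). \textit{Measuring Statistical Evidence Using Relative
Belief}. CRC Press.\smallskip

\noindent Evans, M. and Jang, G. H. (2011). Inferences from prior-based loss
functions. arXiv:1104.3258.\smallskip

\noindent Evans, M. and Jang, G. H. (2024). Relative belief inferences from decision
theory. arXiv:2406.08732.\smallskip

\noindent Heinrich, C. (2014). The mode functional is not elicitable.
\textit{Biometrika} 101, 245--251.\smallskip

\noindent Heinrich-Mertsching, C. and Fissler, T. (2022). Is the mode elicitable
relative to unimodal distributions? \textit{Biometrika} 109, 1153--1164.\smallskip

\noindent Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice
sets. \textit{Econometrica} 70, 583--601.\smallskip

\noindent Osband, K. (1985). \textit{Providing Incentives for Better Cost
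Forecasting}. Ph.D. thesis, University of California, Berkeley.\smallskip

\noindent Pereyra, M. (2019). Revisiting maximum-a-posteriori estimation in
log-concave models. \textit{SIAM J. Imaging Sci.} 12, 650--670.\smallskip

\noindent Robert, C. P. (1996). Intrinsic losses. \textit{Theory and Decision} 40,
191--214.

\end{document}
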